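# The 2-Median Linear Program Is Tight on a Planar Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming relaxation of $k$-median often returns an integral solution, which is then certified to be optimal. Existing explanations require well separated clusters. Can the relaxation be exact on data that has no clusters at all, such as a sample from one Gaussian? This question was raised by Awasthi et al. and appears in Bandeira's list of open problems.

We show that it can. For $n$ independent standard Gaussian points in the plane and $k=2$, the relaxation has a unique optimum, and this optimum is integral, with probability tending to one. We also show that this depends on the dimension $d$. With probability tending to one the relaxation is not tight when $d\ge3$ and $k\ge3$, or when $d\ge10$ and $k=2$.

## I. Introduction

In $k$-median clustering we choose $k$ of the data points as centers so that the average distance to the nearest center is as small as possible. The problem is NP-hard in general, and local search does not reveal whether it has reached the optimum. The standard linear programming (LP) relaxation lets centers be opened fractionally. When its solution happens to be integral, it supplies both a clustering and a proof of optimality.

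Several papers explain this behavior for data drawn from *disjoint balls*. Nellore and Ward [9] and Awasthi et al. [2] constructed dual certificates in that model, and Del Pia and Ma [6] corrected and extended the analysis. But Awasthi et al. also observed integral solutions on samples from a single isotropic Gaussian, where no planted clustering is available to build a certificate around. Bandeira [3, Open Problem 9.3] asks whether the LP is tight for a natural random model without planted structure, such as independent Gaussian points. Is the observation more than a small-sample effect?

The closest work on unstructured data is by Ahn et al. [1], who compare the two optimal values for uniform planar points as $k\to\infty$. For fixed $k$ one can compare a relaxation with its population version, as Mezuman and Weiss [8] do for mixture likelihoods. Such a comparison can show that the gap tends to zero, but not that it equals zero.

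We prove that the gap is exactly zero, with high probability, for two centers and Gaussian points in the plane (Theorem 1). This answers the question positively in the model it proposes. Rotational symmetry spreads the competing solutions so far apart that mixing them cannot pay. In higher dimensions the same symmetry helps the fractional solutions, and tightness fails (Theorem 2).

## II. Problem Formulation

Let $X_1,\dots,X_n$ be independent with law $P=N(0,I_d)$, and let $P_n$ be their empirical measure. The relaxation is

$$LP_n=\min\Big\{\frac1n\sum_{i,j}|X_i-X_j|z_{ij}:\ \sum_i z_{ij}=1,\ 0\le z_{ij}\le y_i,\ \sum_i y_i=k\Big\}.$$

Let $IP_n$ be the minimum over $0/1$ solutions. The LP is *tight* if $LP_n=IP_n$. Adding the constraints $y_i\le1$ does not change its value.

Regard $y$ as a measure of mass $k$. Each point uses the unit of mass nearest to it, so $LP_n=\min_y P_nf_y$ over measures on the sample, where

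$$f_y(x)=\int_0^\infty\big(1-y(B(x,t))\big)_+dt=\max_\alpha\Big\{\alpha-\int(\alpha-|x-v|)_+\,dy(v)\Big\}.\tag{1}$$

Throughout, $d$ and $k$ are fixed, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants. We write $a\lesssim b$ or $a=\tilde O(b)$ when $a\le Cb\log^Cn$.

## III. A Lower Bound from Pairs

In Sections III and IV, $d=k=2$. For a pair $p=(a,b)\in\mathbb R^4$, let $d_1(x,p)\le d_2(x,p)$ be the distances from $x$ to its endpoints. We ignore the order of the endpoints when counting or comparing pairs. The costs of $p$ are $G(p)=Pd_1$ and $G_n(p)=P_nd_1$.

**Definition:** The *slack* of $p$ against a function $\alpha(x)$ is
$$\sigma_p(\alpha)=\max(d_1-\alpha,\ \alpha-d_2).$$
It is convex and 1-Lipschitz in $\alpha$, and it is nonpositive exactly where $\alpha\in[d_1,d_2]$.

**Observation 1:** If $y=\sum_pw_p(\delta_a+\delta_b)$ for probability weights $w_p$, then for every function $\alpha$,

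$$P_nf_y\ge\sum_pw_p\big[G_n(p)-P_n\sigma_p(\alpha)_+\big].$$

**Proof:** Apply (1), which is the usual LP duality [2, 6], and the identity

$$\alpha-(\alpha-d_1)_+-(\alpha-d_2)_+=d_1-\sigma_p(\alpha)_+.\qquad\square\tag{2}$$

**Observation 2:** Fix a circle $\Gamma$, and let $\rho(p)$ be the larger of the distances from $a$ and $b$ to $\Gamma$. Every feasible $y$ has a decomposition as above, and a function $\bar\alpha$, such that $\sigma_p(\bar\alpha)\le\rho(p)$ everywhere whenever $w_p>0$.

**Proof:** We use systematic sampling [7]. Order the sample by angle around the center of $\Gamma$, and lay the masses $y_i$ along $\mathbb R/2\mathbb Z$ in that order. For $u$ uniform in $[0,1)$, let $p_u$ consist of the points at positions $u$ and $u+1$, which may coincide. Let $\bar p_u$ be its radial projection onto $\Gamma$.

A disc meets $\Gamma$ in an arc, and the positions belonging to an arc form a circular interval. Hence no disc contains both points of $\bar p_u$ and neither point of $\bar p_{u'}$. For each $x$, the intervals $[d_1(x,\bar p_u),d_2(x,\bar p_u)]$ therefore meet pairwise, and so have a common point $\bar\alpha(x)$. Undoing the projection changes the slack by at most $\rho(p_u)$. $\square$

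**Observation 3:** Let $y^*$ be an integral solution. Suppose every feasible $y$ that costs no more than $y^*$ gives mass greater than $1/2$ to both centers of $y^*$. Then $y^*$ is the unique optimum.

**Proof:** Suppose $y\ne y^*$ costs no more. Write $y=(1-\lambda)y^*+\lambda y'$, where $y'$ is feasible and vanishes at one center of $y^*$. Then $0<\lambda<1/2$.

The integrand in (1) is affine in $\lambda\in[0,1/2]$ in each of the cases $y^*(B)=0,1,2$. So $(y^*+y')/2$ also costs no more than $y^*$. It gives mass exactly $1/2$ to one center, a contradiction. $\square$

## IV. Tightness in the Plane

The proof involves two scales and a slowly growing factor:

$$\delta=n^{-7/13},\qquad W=n^{-5/13},\qquad \Lambda=n^{10^{-6}}.$$

They satisfy $n^2\delta^3W=1$ and $\delta^2=n^{-1/2}W^{3/2}$.

The idea is that the population optima are all the diameters of one circle. Competitive sample pairs lie within about $\delta$ of diameters of a nearby circle, but their directions differ by about $W$. Their costs differ by about $\delta^2$, while mixing them saves only about $\delta^3/W$.

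**Theorem 1:** For $d=k=2$, w.h.p. the LP has a unique optimal solution, and this solution is integral.

We prove four lemmas and then combine them with the observations above.

### A. The population problem

For a circle $\Gamma$ with center $o$ and radius $R$, define
$$\alpha_\Gamma(x)=\sqrt{|x-o|^2+R^2}.$$
Every diameter $q$ of $\Gamma$ satisfies $\sigma_q(\alpha_\Gamma)\le0$. Moreover, for $v\neq o$, the set where $|x-v|\le\alpha_\Gamma(x)$ is the half-plane

$$2\langle x-o,v-o\rangle\ge|v-o|^2-R^2.\tag{3}$$

For a unit vector $e$, the function $D(t)=G(te,-te)$ is strictly convex on $[0,\infty)$. Let $r$ be its minimizer. Let $\Gamma_0$ be the circle of radius $r$ about the origin, let $M$ be its set of diameters, and put $\alpha_0=\alpha_{\Gamma_0}$. Define
$$F(t)=\mathbb E\big(\alpha_0(X)-|X-te|\big)_+.$$

**Lemma 1:** We have $0.72<r<0.725$. The unique maximum of $F$ on $[0,\infty)$ is at $r$, and $F''(r)<0$.

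**Proof:** Let $Z$ be standard normal, with density $\varphi$ and upper tail $Q$. Put $\Psi(u)=\mathbb E\sqrt{u^2+Z^2}$ and $\psi=\Psi'$. The function $\psi$ is odd, increasing and bounded by one. With $J(t,\ell)=\int_{-\ell}^\infty\psi\varphi\, e^{-tu}du$,

$$D(t)=2e^{-t^2/2}\int_{-t}^\infty\Psi\varphi\, e^{-tu}du,\qquad D'(t)=-2e^{-t^2/2}J(t,t).$$

*Locating $r$.* We need six one-dimensional integrals, given here to four decimals.

| $w$ | $t$ | $\int_0^\infty we^{-tu}du$ | $\int_0^twe^{tu}du$ |
|---|---|---|---|
| $\psi\varphi$ | 0.72 | 0.1704 | 0.1692 |
| $\psi\varphi$ | 0.725 | 0.1698 | 0.1714 |
| $\Psi\varphi$ | 0.72 | 0.3358 | 0.3224 |

The infinite integrals equal $\sum_jc_j(-t)^j$ and lie between consecutive partial sums. Polar coordinates give the coefficients:

- For $\psi\varphi$: $c_0=1/\pi$, $c_1=\sqrt{\pi/32}$ and $c_{j+2}=c_j\frac{j+2}{(j+1)(j+3)}$.
- For $\Psi\varphi$: $c_0=\sqrt{\pi/8}$, $c_1=2/\pi$ and $c_{j+2}=c_j\frac{j+3}{(j+2)^2}$.

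The finite integrals follow by termwise integration of the Bessel series in
$$\psi\varphi=\frac{ue^{-z}K_0(z)}{2\pi},\qquad\Psi\varphi=\frac{ze^{-z}(K_0(z)+K_1(z))}{\pi},\qquad z=\frac{u^2}4<0.14.$$
An error of $3\cdot10^{-4}$ in each entry would not affect what follows.

The table gives $D'(0.72)<0<D'(0.725)$ and $D(r)<1.017$. Also $P\alpha_0=r+Q(r)/\varphi(r)<1.489$. By (2), $2F(r)=P\alpha_0-D(r)$, while $F(0)=P\alpha_0-\sqrt{\pi/2}$. Hence
$$2\big(F(r)-F(0)\big)=\sqrt{2\pi}-P\alpha_0-D(r)>0.$$

*The range $t\ge r$.* By (3), $F'(t)=e^{-t^2/2}J(t,\ell)$, where $\ell=(t^2+r^2)/(2t)\ge r$. Both partial derivatives of $J$ are negative, $J(r,r)=0$, and $\ell'(r)=0$. So $F'<0$ for $t>r$, and $F''(r)<0$.

For $t\le r$, put $h=\ell-t$ and $\mu(t)=\mathbb E|X-te|$. Let $\bar\psi(t)$ be the mean of $\psi$ under $N(t,1)$ conditioned to exceed $\ell$. Then
$$F'(t)=Q(h)\bar\psi(t)-\mu'(t),\qquad\frac{\mu'(t)}t=\sqrt{\frac\pi8}\Big(1-\frac{t^2}8+\frac{t^4}{64}-\cdots\Big).$$
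The series is ${}_1F_1(\frac12;2;-t^2/2)$ and alternates with decreasing terms.

*The range $0<t\le0.3$.* Here $\mu'(t)/t>0.619$. The function $\kappa(t)=Q(h)/t$ is increasing, because $t\kappa'/\kappa=\ell\varphi(h)/Q(h)-1$ with $\ell>1$ and $h>0.7$.

Using $r>0.72$, its values at $0.1,\ 0.15,\ 0.2,\ 0.25,\ 0.3$ are at most $0.06,\ 0.33,\ 0.58,\ 0.73,\ 0.80$. Its average with weight $t\,dt$ is therefore below $0.6$ on $[0,0.3]$, and hence on every shorter initial interval. Since $F'\le t(\kappa-0.619)$, we get $F(t)<F(0)$.

*The range $0.3\le t<r$.* A standard normal conditioned to exceed a nonnegative number has variance at most $1-2/\pi$. Equivalently, $(\log Q)''\le-2/\pi$ on $[0,\infty)$ [11].

Let $\chi(t)\le\bar\psi(t)$ be the mean of $\psi$ under $N(t,1)$ conditioned to exceed $r$. On $[r,\infty)$ we have $\psi'\le2/(3\sqrt3r)$, and Jensen's inequality gives $\psi\ge r/\sqrt{1+r^2}$. Since $\chi'$ is the conditional covariance of $\psi(u)$ and $u$, these bounds give $(\log\chi)'<1/3$.

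The series shows that $\log(\mu'(t)/t)$ has derivative at most $-1/10$ with respect to $t^2$. Writing $t=re^{-v}$ and using $F'(r)=0$, we obtain

$$\log\frac{Q(h)\bar\psi(t)}{\mu'(t)}\ge\log\big(2Q(r\sinh v)\big)+v-\frac{r-t}3+\frac{r^2-t^2}{10}.$$

The right side vanishes at $v=0$. It is concave in $v$, with second derivative at most $-2r^2/\pi+r/3<0$. At $t=0.3$ it exceeds $0.115-0.142+0.042>0$. So $F'>0$ on this range. $\square$

We record the consequences for pairs. Put $G^*=D(r)$ and
$$A(p)=G(p)-P\sigma_p(\alpha_0)_+=P\alpha_0-F(|a|)-F(|b|).$$
Then $G\ge A\ge G^*$, with equality on $M$.

The gradients of $G$ and $A$ in an endpoint $v$ have the form $-P[u_v1_H]$. Here $u_v(x)=(x-v)/|x-v|$, and $H$ is the Voronoi cell or the half-plane (3), respectively. Translating $v$ to the origin shows that this is smooth in $(v,H)$ while $v\notin\partial H$. So $G$ and $A$ are smooth near $M$, and the gradient of $A$ also varies smoothly with the circle.

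At a diameter with direction $e$, the Hessian of $A$ is the form
$$|F''(r)|\big(\langle z_a,e\rangle^2+\langle z_b,e\rangle^2\big).$$
The Hessian of $G-A$ there is positive semidefinite. If two points of $\Gamma_0$ miss being antipodal by an angle $\tau$, their half-planes (3) miss a wedge of angle $\tau$. On the middle half of that wedge, for $1\le|x|\le2$, the slack is at least $c\tau$. So $G-A\ge c\tau^2$ for such a pair.

It follows that $G$ is minimized only on $M$, and that the kernel of its Hessian is the tangent line of $M$. With $\rho_0$ denoting $\rho$ for the circle $\Gamma_0$,

$$G(p)\ge G^*+c\min(1,\operatorname{dist}(p,M)^2),\qquad A(p)\ge G^*+c\min(1,\rho_0(p)^2).\tag{4}$$

### B. The sample cost

For a fixed bounded VC-subgraph class, or the differences of its members, w.h.p. $|(P_n-P)f|\lesssim\sqrt{Pf^2/n}+1/n$ for all $f$ simultaneously [10, Ch. II]. This and Hoeffding's inequality on a net give the following, w.h.p.

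- The sample lies in the disc of radius $\log n$. For pairs in that disc, $G_n-G$ and its analogue for $A$ are uniformly $\tilde O(n^{-1/2})$. From now on we consider only such pairs.
- $P_n(K)\lesssim P(K)+1/n$ whenever $K$ is a disc, a strip, or an intersection of two strips.
- The process $Y(v,H)=(P_n-P)[u_v1_H]$ is uniformly $\tilde O(n^{-1/2})$, and

$$|Y(v,H)-Y(v',H')|\lesssim n^{-1/2}\big(|v-v'|+P(H\triangle H')\big)^{1/2}+1/n.\tag{5}$$

For (5) we used $P|u_v-u_{v'}|^2\le C|v-v'|$. Almost surely no three sample points are collinear, so points at $v$ or on $\partial H$ affect the empirical gradient formulas by only $O(1/n)$.

Let $\hat p$ minimize $G_n$ over *all* pairs in the plane, and put $V=G_n(\hat p)$. Since $G_n-G$ is uniformly small and is $\tilde O(n^{-1/2})$-Lipschitz near $M$, (4) gives $\operatorname{dist}(\hat p,M)\lesssim n^{-1/2}$.

**Definition:** Let $\Gamma$ be the circle with diameter $\hat p$. For a pair $p$, let $\theta(p)\in\mathbb R/\pi\mathbb Z$ be the direction of $a-b$, chosen arbitrarily if $a=b$. Let $q$ be the diameter of $\Gamma$ with that direction, ordered like $p$. Put
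$$s=|\theta(p)-\theta(\hat p)|,\qquad\zeta=|p-q|,\qquad A_n(p)=G_n(p)-P_n\sigma_p(\alpha_\Gamma)_+.$$
We measure $\rho$ from $\Gamma$, so that $\rho\le\zeta$.

**Lemma 2:** W.h.p. the following hold for all pairs.

1. $G_n(p)\ge V+c\min(1,\zeta^2)-\tilde O(n^{-1/2})$ and $A_n(p)\ge V+c\min(1,\rho^2)-\tilde O(n^{-1/2})$.
2. $G_n(q)-V\lesssim n^{-1/2}s^{3/2}+s/n$.
3. If $\zeta\le n^{-0.1}$, then
$$c\zeta^2-E\le G_n(p)-G_n(q)\le C\zeta^2+E,\qquad A_n(p)-G_n(q)\ge c\rho^2-E,$$
where $E\lesssim n^{-1/2}(s+\zeta)^{1/2}\zeta+\zeta/n+\zeta^3$.

**Proof:** Part 1 follows from (4), because the center and radius of $\Gamma$ are within $\tilde O(n^{-1/2})$ of those of $\Gamma_0$.

Each endpoint of $\hat p$ is a geometric median of its cell, so $|\nabla G_n(\hat p)|=O(1/n)$. The pair $q$ is obtained from $\hat p$ by a rotation of angle $s$ about the origin and a translation of size $\tilde O(n^{-1/2}s)$. Since $G$ is rotation invariant and $|\nabla G(\hat p)|\lesssim n^{-1/2}$, we have $|\nabla G(q)-\nabla G(\hat p)|\lesssim n^{-1/2}s$. With (5), this gives
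$$|\nabla G_n(q)|\lesssim n^{-1/2}s^{1/2}+1/n.$$
Integrating along the diameters of $\Gamma$ proves part 2.

At $q$, the functions $A_n$ and $G_n$ have the same value and the same gradient formula. Integrate their gradients along the segment from $q$ to $p$. By (5), the empirical parts change by $\tilde O(n^{-1/2}\zeta^{1/2}+1/n)$. The population Hessians are within $\tilde O(\zeta+n^{-1/2})$ of those at the point of $M$ with direction $\theta(p)$.

For $z=p-q$, the difference $z_a-z_b$ is parallel to that direction. This subspace is transversal to $M$, so the Hessian of $G$ is positive definite on it. The radial components of $z$ equal the signed distances to $\Gamma$ up to $O(\zeta^2)$. Part 3 follows. $\square$

### C. Growth away from the best direction

We now show that pairs with different directions are rarely close to a tie. The statement resembles the winner gaps of Beier and Vöcking [4]. The proof perturbs the sample at a small cost in likelihood, a device used by Chatterjee [5].

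Let $\mathcal N=\{p:\operatorname{dist}(p,M)\le n^{-0.45}\}$ and
$$\gamma(s)=\Lambda^{-5}n^{-1/2}s^{3/2}\,1\{s\ge n^{-0.4}\}.$$

**Lemma 3:** Let $\mathcal F$ be either $\mathcal N$ or the set of sample pairs in $\mathcal N$. W.h.p., every minimizer $p^\circ$ of $G_n$ on $\mathcal F$ and every $p\in\mathcal F$ satisfy
$$G_n(p)-G_n(p^\circ)\ge\gamma\big(|\theta(p)-\theta(p^\circ)|\big).$$

**Proof:** Fix $h=\pi2^{-j}\in[n^{-0.4}/2,\,1/\Lambda]$ and $t=\Lambda^{-3}n^{-1/2}h^{3/2}$. Partition the directions into arcs of length $h$. Call an arc *active* if it contains the direction of a pair in $\mathcal F$ whose cost is within $t$ of the minimum.

Fix an arc $I$, and extend it by $h/\Lambda$ on each side to get $I^+$. Take a smooth $\pi$-periodic function $0\le B\le1$ that equals one on $I$ and vanishes off $I^+$, with $|B^{(i)}|\le C(\Lambda/h)^i$ for $i=1,2$.

Let $T$ move each point with $1\le|x|\le2$ from polar angle $\xi$ to $\xi+\beta(\xi)$, where
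$$\beta(\xi)=-Kt\,B'(\xi-\pi/2)$$
and the constant $K$ is chosen below. All other points stay fixed. Since $r<1$, applying $T$ to the sample does not change $\mathcal F$.

*Effect on the law.* The function $\beta'$ has mean zero, size $O(\Lambda^{-1}(nh)^{-1/2})$, and support of length $O(h/\Lambda)$. The log likelihood ratio of the moved sample is $-\sum\log(1+\beta'(\xi_i))$, summed over the points in the annulus. Its mean and variance are $O(\Lambda^{-3})$. By Bernstein's inequality it is at most $1/\Lambda$, except with probability $n^{-10}$.

*Effect on the cost.* For $q_0\in M$ with direction $\theta$, the distance $d_1$ at polar coordinates $(\varrho,\xi)$ is
$$\sqrt{\varrho^2+r^2-2\varrho r|\cos(\xi-\theta)|}.$$
Integrate its $\xi$-derivative over $1\le\varrho\le2$ against the polar Gaussian density, and call the result $\omega(\xi-\theta)$. This function is Lipschitz apart from downward jumps of a fixed size at $\pm\pi/2$. Take $K$ to be the reciprocal of that size. Integration by parts gives
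$$\int_0^{2\pi}\beta(\xi)\,\omega(\xi-\theta)\,d\xi=-2tB(\theta)+O(th).$$

Now let $p\in\mathcal N$ have direction $\theta$. Between $x$ and $Tx$, the angular derivative of $d_1(\cdot,p)$ differs from that of $d_1(\cdot,q_0)$ at $x$ by $O(n^{-0.45})$. The exception is a set of $x$ of measure $O(n^{-0.45})$, where the difference is bounded. The resulting error in the mean change of cost is $O(\|\beta\|_\infty n^{-0.45})$.

By Hoeffding's inequality on a net, the sampling error is uniformly $\tilde O(\|\beta\|_\infty n^{-1/2})$, except with probability $n^{-10}$. Both errors are $o(t)$, since $\|\beta\|_\infty\le Ct\Lambda/h$. So the cost for the moved sample is
$$G_n(p)-2tB(\theta(p))+o(t),\qquad\text{uniformly on }\mathcal N.$$

*Conclusion.* If $I$ was active, then all minimizers for the moved sample have directions in $I^+$. Put $\pi_0=\Pr(\mathcal F\ne\emptyset)$. For an unmoved sample, rotation invariance shows that minimizers exist and all have directions in $I^+$ with probability at most $\pi_0|I^+|/\pi$. Hence
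$$\Pr(I\text{ is active})\le e^{1/\Lambda}(1+2/\Lambda)\pi_0h/\pi+2n^{-10}.$$

The expected number of active arcs is thus at most $\pi_0+O(1/\Lambda)$. At least one arc is active whenever $\mathcal F\ne\emptyset$, so two are active with probability $O(1/\Lambda)$.

Take a union bound over the $O(\log n)$ values of $h$. For an angular difference $s\ge n^{-0.4}$, use the largest allowed $h<s$. Then $h\ge cs/\Lambda$, so $t\ge\gamma(s)$. $\square$

The diameters of $\Gamma$ lie in $\mathcal N$, so $G_n(q)\ge V+\gamma(s)$. Young's inequality bounds the error in Lemma 2 by
$$E\le\Lambda^{-201}\zeta^2+\tilde O(\Lambda^{201}s/n+\Lambda^{603}n^{-2})\le\Lambda^{-201}\zeta^2+\tfrac12\gamma(s)+n^{-1.3}.$$
Put $\varepsilon=\Lambda^{-200}$. For $\zeta\le n^{-0.1}$ we conclude that

$$G_n(p)\ge V+\tfrac12\gamma(s)+c\zeta^2-n^{-1.3},\tag{6}$$

$$(1-\varepsilon)A_n(p)+\varepsilon G_n(p)\ge V+\tfrac12\gamma(s)+c\rho^2+c\varepsilon\zeta^2-n^{-1.3}.\tag{7}$$

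### D. Counting the competitors

**Definition:** $\mathcal B_j$ is the set of sample pairs with $s\le\Lambda^jW$ and $\zeta\le\Lambda^j\delta$.

**Lemma 4:** W.h.p. the following hold.

1. $IP_n\le V+\Lambda^3\delta^2$.
2. For each integer $1\le j\le500$, the set $\mathcal B_j$ has at most $\Lambda^{4j+1}$ members, and their directions are at least $\Lambda^{-7j-1}W$ apart.
3. The best sample pair $p^*$ lies in $\mathcal B_7$, and every other sample pair costs at least $IP_n+\Lambda^{-80}\delta^2$.

**Proof:** The circle $\Gamma$ depends on the points being counted, so we first show that it is stable.

Delete any set of at most $n^{1/4}$ points, and let $p'$ minimize the remaining cost over all pairs in the plane. Then
$$G_n(p')-V\le n^{-3/4}|p'-\hat p|\le Cn^{-3/4}\big(s(p')+\zeta(p')\big).$$
Lemma 2(1) gives $\zeta(p')\le n^{-0.1}$. Then (6) forces $s(p')<n^{-0.4}=o(W)$ and $\zeta(p')=O(n^{-0.575})=o(\delta)$. Thus w.h.p., simultaneously for all such deletions, replacing $\hat p$ by $p'$ changes every $s$ by $o(W)$ and every $\zeta$ by $o(\delta)$.

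*Part 1.* Take a $W$-net $\{q_i\}$ of $M$ of size $O(1/W)$. Let $D_i$ be the union of the discs of radius $4W$ around the endpoints of $q_i$. Since $nW^2=n^{3/13}$, w.h.p. every $D_i$ holds between $cnW^2$ and $n^{1/4}$ points. Let $p_i$ be a minimizer after deleting them.

Condition on which points lie in $D_i$ and on the positions of the others. This fixes $p_i$, and the points in $D_i$ are independent with density at least $c/W^2$.

Suppose $|p_i-q_i|\le2W$. On the circle with diameter $p_i$, choose $\lfloor W/(4\Lambda\delta)\rfloor$ diameters whose directions are $4\Lambda\delta$ apart and within $W$ of $\theta(p_i)$. The discs of radius $\Lambda\delta$ about their endpoints are disjoint and lie in $D_i$. By Poissonization, the probability that no diameter has both discs occupied is at most
$$\exp\Big(-c\,\frac W{\Lambda\delta}(n\Lambda^2\delta^2)^2\Big)+e^{-cnW^2}\le2e^{-c\Lambda^3}.$$

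Take a union bound over $i$, and use the $q_i$ nearest to $\hat p$. By stability, some sample pair has $s\le2W$ and $\zeta\le C\Lambda\delta$. Lemma 2 bounds its cost by $V+\Lambda^3\delta^2$.

*Part 2.* Fix at most four indices, and compute $p'$ without those points. They are independent of $p'$. On the stability event, a pair of them in $\mathcal B_j$ satisfies the same bounds, doubled, relative to $p'$. Those bounds define a set of volume $O(\Lambda^{4j}W\delta^3)$. Restricting the direction to an arc of length $\tau$ leaves volume $O(\tau\Lambda^{3j}\delta^3)$. The expected counts on the stability event are therefore as follows.

- Members of $\mathcal B_j$: $O(n^2\Lambda^{4j}W\delta^3)=O(\Lambda^{4j})$.
- Two disjoint members with directions within $\tau=\Lambda^{-7j-1}W$: $O(\Lambda^{7j}\tau/W)=O(1/\Lambda)$.
- Two members sharing a point: $O(\Lambda^{6j}n\delta^2)=o(1)$, because their other endpoints are within $O(\Lambda^j\delta)$ of each other.

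Markov's inequality proves part 2.

*Part 3.* By Lemma 2(1) and (6), every sample pair of cost at most $V+\Lambda^4\delta^2$ lies in $\mathcal B_7\subset\mathcal N$. This includes $p^*$. By part 2 and Lemma 3, any other such pair exceeds $IP_n$ by at least $\gamma(\Lambda^{-50}W)=\Lambda^{-80}\delta^2$. For the remaining pairs, use part 1. $\square$

### E. Proof of Theorem 1

Assume the conclusions of Lemmas 2–4. Fix a feasible $y$, and take its decomposition and $\bar\alpha$ from Observation 2, applied to $\Gamma$.

*Strips.* Let $e$ be a unit vector with direction $\theta(p)$. Comparing $p$ with its diameter $q$ shows that, at sample points,
$$\sigma_p(\alpha_\Gamma)\le\zeta-c|\langle x-o,e\rangle|/\log n.$$
So the set $S_p(w)$ of sample points with $\sigma_p(\alpha_\Gamma)\ge-w$ lies in a strip of width $\tilde O(\zeta+w)$ perpendicular to $e$. A strip of width $w_1$ has empirical mass $\tilde O(w_1+1/n)$. Two strips of widths $w_1,w_2$ at angle $\tau$ intersect in empirical mass $\tilde O(w_1w_2/\tau+1/n)$.

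*The choice of $\alpha$.* Call the pairs in $\mathcal B_{105}$ *special*, and put $\delta_1=\Lambda^{105}\delta$. At each $x$, intersect the intervals $[d_1,d_2]$ of all special pairs. Let $\alpha_1(x)$ be the point of this intersection nearest to $\alpha_\Gamma(x)$, or $\alpha_\Gamma(x)$ itself if the intersection is empty.

On the sample, $|\alpha_1-\alpha_\Gamma|\le\delta_1$, and the two functions agree outside the sets $S_{p'}(0)$ of the special pairs $p'$. Define
$$\alpha=(1-\varepsilon)\alpha_1+\varepsilon\bar\alpha,\qquad\Phi(p)=G_n(p)-P_n\sigma_p(\alpha)_+.$$

For a pair with $w_p>0$, convexity gives $\sigma_p(\alpha)\le(1-\varepsilon)\sigma_p(\alpha_1)+\varepsilon\rho$. The right side is nonpositive outside $S_p(\rho+\delta_1)$. Hence

$$\Phi(p)\ge G_n(p)-(1-\varepsilon)P_n\sigma_p(\alpha_1)_+-\tilde O\big(\varepsilon\rho(\zeta+\delta_1)\big).\tag{8}$$

*Special pairs.* Here $\sigma_p(\alpha_1)\le\delta_1$, and this slack is positive only where the intersection is empty. At such a point, $d_2(x,p'')<d_1(x,p')$ for two distinct special pairs. Both have slack at most $\delta_1$ against $\alpha_\Gamma$, so $x\in S_{p'}(\delta_1)\cap S_{p''}(\delta_1)$. Lemma 4(2) and $\delta/W=n^{-2/13}$ give
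$$P_n\sigma_p(\alpha_1)_+\le\Lambda^{5000}\delta^3/W\le n^{-0.1}\delta^2.$$
Thus (8) yields $\Phi(p)\ge G_n(p)-\Lambda^{-94}(\zeta^2+\delta^2)$.

For $p^*$, (6) and Lemma 4(1) give $\zeta^2\le C\Lambda^3\delta^2$. For any other special pair, (6) and Lemma 4 give
$$G_n(p)-IP_n\ge\max\big(\Lambda^{-80}\delta^2,\ c\zeta^2-2\Lambda^3\delta^2\big)\ge\Lambda^{-84}(\zeta^2+\delta^2).$$
Therefore the special pairs in the decomposition satisfy

$$\Phi(p^*)\ge IP_n-\Lambda^{-90}\delta^2,\qquad\Phi(p)\ge IP_n+\Lambda^{-85}\delta^2\quad(p\ne p^*).\tag{9}$$

*Other pairs.* Replacing $\alpha_\Gamma$ by $\alpha_1$ raises the average positive slack by at most
$$\Delta(p)=\delta_1\sum_{p'\text{ special}}P_n\big(S_p(\delta_1)\cap S_{p'}(0)\big).$$
Always $\Delta(p)\lesssim\Lambda^{421}\delta_1^2=\Lambda^{631}\delta^2$. If $p\in\mathcal B_{500}$, the separation of directions improves this to $\Delta(p)\le\Lambda^{5000}\delta^3/W\le\delta^2$. By (8),
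$$\Phi(p)\ge(1-\varepsilon)A_n(p)+\varepsilon G_n(p)-\Delta(p)-\tilde O\big(\varepsilon\rho(\zeta+\delta_1)\big).$$

Suppose $\zeta\le n^{-0.1}$. The last term is at most a small multiple of $\rho^2$ plus $\tilde O(\varepsilon^2\zeta^2+\varepsilon^2\delta_1^2)$. So (7) gives
$$\Phi(p)\ge V+\tfrac12\gamma(s)+c\varepsilon\zeta^2-\delta^2-\Delta(p).$$
The sum $\frac12\gamma(s)+c\varepsilon\zeta^2$ is at least $c\Lambda^{10}\delta^2$ outside $\mathcal B_{105}$, and at least $c\Lambda^{745}\delta^2$ outside $\mathcal B_{500}$. Since $IP_n\le V+\Lambda^3\delta^2$, the second inequality of (9) holds in both cases.

Suppose instead that $\zeta>n^{-0.1}$. Use Lemma 2(1) and absorb the last term in the same way, noting that $\rho,\zeta\le C\log n$. This gives $\Phi(p)\ge V+c\varepsilon n^{-0.2}$, so (9) holds again.

*Conclusion.* By Observation 1 and (9),
$$P_nf_y\ge IP_n+(1-w_{p^*})\Lambda^{-85}\delta^2-w_{p^*}\Lambda^{-90}\delta^2.$$
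Every $y$ of cost at most $IP_n$ therefore has $w_{p^*}>1/2$. By Observation 3, the integral solution $p^*$ is the unique optimal $y$. Almost surely no sample point is equidistant from two others, so the optimal assignment $z$ is also unique and integral. $\square$

## V. Obtaining a Gap in Higher Dimensions

Does tightness survive with more dimensions or more centers? Averaging a solution over all rotations shows that it usually does not.

**Theorem 2:** (a) If $d\ge3$ and $k\ge3$, then w.h.p. $IP_n-LP_n\ge c$ for a constant $c=c(d,k)>0$. (b) If $d\ge10$ and $k=2$, then w.h.p. $LP_n<IP_n$.

**Proof:** Extend $G$, $d_1$ and $d_2$ to $k$-tuples $v$, with $d_1,d_2$ the two smallest distances, and let $G^*=\min G$.

Every $f_y$ is 1-Lipschitz, so $\sup_y|P_nf_y-Pf_y|\to0$ by Wasserstein convergence of $P_n$. Moving the mass of $y$ by at most $\tau$ changes $f_y$ by at most $\tau$, and the sample becomes dense in each ball. Hence $IP_n\to G^*$, and $\limsup LP_n\le Pf_y$ for every compactly supported $y$ of mass $k$.

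Let $\bar y_v$ be the rotation average of $\sum_i\delta_{v_i}$, and let $N(x,t)=\#\{i:|x-v_i|\le t\}$. Write $\langle\cdot\rangle$ for the average over $x$ in the sphere of radius $|X|$. By (1),

$$G(v)-Pf_{\bar y_v}=\mathbb E\int_0^\infty\Big[\big\langle(1-N)_+\big\rangle-\big(1-\langle N\rangle\big)_+\Big]dt.\tag{10}$$

The integrand is nonnegative. It is positive when $N=0$ and $N\ge2$ both occur with positive measure on the sphere.

*(a)* Let $v$ be optimal. Its centers are distinct. It suffices to show that (10) is positive. If it is not, continuity implies that every sphere $S$ about the origin satisfies

$$\max_Sd_1\le\min_Sd_2.\tag{11}$$

We use one geometric fact. For $d\ge3$, if finitely many disjoint nonempty open caps have closures covering $S$, then there is either one cap or two complementary caps. Indeed, with several caps, the boundary of the first is infinite and is covered by the closures of the others. So another cap touches it at two points, which forces the two caps to be complementary.

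Suppose no center is at the origin. Take $t$ between the two sides of (11), and apply the fact to the caps $\{x\in S:|x-v_i|<t\}$. It shows that $S$ meets the interiors of at most two Voronoi cells. But at least three cells are unbounded: those of the vertices of the convex hull, or all cells if the centers are collinear. Large spheres meet all their interiors, a contradiction.

So one center is the origin. For each other center let $H_i=\{x:|x-v_i|<|x|\}$. These half-spaces are pairwise disjoint. Otherwise, let $s_0$ be the infimum of the radii at which two of them meet. At radius $s_0$ they cut disjoint caps smaller than hemispheres, whose closures cannot cover the sphere. At a slightly larger radius $s$ we would then have $\max d_1=s>\min d_2$, contrary to (11).

Thus $k=3$, and the nonzero centers $v_1,v_2$ have opposite directions. Rotate $v_2$ by a small angle $\tau$. Now $H_1\cap H_2$ is at distance at least $c/\tau$ from the origin, so the cost changes by $O(e^{-c/\tau^2})$. The cost of the middle cell has gradient
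$$\sum_{i=1}^2\mathbb E\big[\tfrac X{|X|}1_{H_i}\big]+O(e^{-c/\tau^2})$$
in its center. Each summand is a fixed positive multiple of $v_i$, so the gradient has norm at least $c\tau$. With the cell held fixed, the gradient is uniformly Lipschitz, since $\sup_u\mathbb E|X-u|^{-1}<\infty$. Moving the middle center therefore saves $c\tau^2$, contradicting optimality.

*(b)* Put $L^*=\inf_vPf_{\bar y_v}\le G^*$. If $L^*<G^*$ we are done, so assume equality.

The optimal pairs form a compact set. Their centers are nonzero, because the origin is not the geometric median of a Gaussian restricted to a half-space. So w.h.p. the best sample pair $(a,b)$ has both norms in a fixed compact subset of $(0,\infty)$.

*A lower bound on $IP_n$.* Put $\nu=\big|a/|a|+b/|b|\big|$. The integrand of (10) is $\min(m_0,m_2)$, where $m_j$ is the fraction of the sphere on which $N=j$.

Take the radius $s$ in a fixed interval of sufficiently large values. At $t_0=\sqrt{s^2+|a||b|}$, the caps around $a$ and $b$ have opposite normalized heights $\pm(|a|-|b|)/(2s)$. Hence $|m_2-m_0|\le C|t-t_0|$ near $t_0$.

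The sum $m_0+m_2$ is the measure of the symmetric difference between the first cap and the complement of the second. Their axes are $\nu$ apart, so integrating $x/|x|$ over each gives $m_0+m_2\ge c\nu$. Therefore (10) is at least $c\nu^2$.

Some sample pair has $\nu\le\tau$ with probability $O(n^2\tau^{d-1})$, so w.h.p. $\nu\ge n^{-2/9}/\log n$. Since $G_n-G=O_P(n^{-1/2})$ uniformly on compact sets, w.h.p.
$$IP_n\ge L^*+cn^{-4/9}/\log^2n.$$

*An upper bound on $LP_n$.* Let $\bar y$ be the rotation average of an optimal pair, with radii $r_1,r_2$. Then $Pf_{\bar y}=L^*$. Put $m=\lfloor\sqrt n\rfloor$. From the $i$th half of the sample, select the $m$ points whose norms are nearest to $r_i$, and give each mass $1/m$. Projecting them onto the two spheres moves them by $O_P(n^{-1/2})$. The resulting measure $y_m$ has independent uniform directions.

Fix $x\ne0$ and let $u(t)=\bar y(B(x,t))$. The variable $y_m(B(x,t))$ has mean $u(t)$. By the isoperimetric inequality on each sphere, its variance is at most $Cu'(t)/m$. So
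$$\mathbb E\big(1-y_m(B(x,t))\big)_+-(1-u)_+\le C\min\Big(\sqrt{\frac{u'}m},\ \frac{u'}{m|u-1|}\Big).$$

Use the second bound where $|u-1|\ge1/m$. Elsewhere use the first with Cauchy–Schwarz, noting that $u'$ is supported on a set of length at most $2(r_1+r_2)$. Integration gives $\mathbb E\,Pf_{y_m}\le L^*+O(\log m/m)$. Convexity and rotation invariance give $Pf_{y_m}\ge L^*$, so Markov's inequality applies to the excess.

Finally, redrawing the $2m$ selected directions produces a sample independent of $y_m$ and changes the empirical cost by $O_P(m/n)$. Hence
$$LP_n\le L^*+O_P(n^{-1/2}\log n).$$
Since $4/9<1/2$, this proves (b). $\square$

## VI. Discussion

Separated clusters are not necessary for the $k$-median LP to be exact. On a planar Gaussian with two centers, it finds and certifies the optimum with probability tending to one. In this setting an integral solution is therefore no evidence that the data has clusters. In dimension ten and above, by contrast, the LP is w.h.p. not tight for any fixed $k\ge2$.

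Theorem 1 is asymptotic, and its proof gives no useful sample size. It also uses more than rotational symmetry: Lemma 1 is a quantitative property of the Gaussian, and it holds with the small margin $F(r)-F(0)\approx0.002$. Among Gaussian models with $d,k\ge2$, our results leave undecided the plane with $k\ge3$, and $k=2$ with $3\le d\le9$.
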